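# REGULAR SELECTIONS IN THE EULER–LAGRANGE INCLUSION FOR LAGRANGIANS WITH A CORNER AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be a Lipschitz solution of $p\in\partial F(\nabla u)$, $\operatorname{div}p=\gamma$ in $\Omega\subset\mathbb R^n$, where $F(\xi)=f(|\xi|)$ is convex and has a corner at the origin. We show that $p$ can be chosen regular across the set $\{\nabla u=0\}$. Suppose that $\gamma$ is bounded and that $f$ is $C^1$ on $(0,\infty)$, affine on some $[0,a]$ with $a\ge0$, and $C^2$ with $f''>0$ beyond $a$. Then $p$ can be chosen continuous if $n\le7$, and continuous outside a closed set of dimension at most $n-8$ otherwise. If $\gamma$ is Lipschitz, $f$ is affine near the origin and $f'$ is locally Lipschitz, then $p$ can be chosen in $W^{1,q}_{loc}$ for all $q<2$, in every dimension. For the total variation and Lipschitz $\gamma$ the range improves to $q<8$, and $p$ can be chosen locally Lipschitz if $n\le7$. The dimension bound and both exponents are optimal. A second corner can rule out both continuous and $BV$ selections.

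**Key words.** Euler–Lagrange inclusion, regularity of multipliers, calibrations, Bingham flow

**AMS subject classification.** 49K10, 49N60, 49Q05

## 1. Introduction

Consider the problem of minimizing
$$\int_\Omega[f(|\nabla v|)+g(x,v)]\,dx\qquad\text{on }v_0+W^{1,1}_0(\Omega),$$
with $f$ convex and nondecreasing, and set $F(\xi)=f(|\xi|)$. Under a growth condition, Cellina and Mazzola [8] proved that a locally bounded solution $u$ satisfies
$$p\in\partial F(\nabla u)\ \text{ a.e.},\qquad \operatorname{div}p=\gamma,\tag{1.1}$$
for some integrable field $p$, where $\gamma=g_v(\cdot,u)$; see [6] for more general Lagrangians. Their $p$ comes from the Hahn–Banach theorem, and they point out that it is not known to lie in $W^{1,1}$. They close with an example in which $f$ is affine near $0$ and $\nabla u$ jumps, and yet a smooth $p$ exists. We determine to what extent that example is typical.

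The difficulty is the corner $f'(0+)>0$, present in the total variation, in Bingham flow, and in the optimal design problem of Kohn and Strang [21]. Where $\nabla u=0$, the inclusion only confines $p$ to a ball. Elsewhere $p$ has the direction of $\nabla u$, and continuity of $\nabla u$ says nothing about this direction as $\nabla u\to0$.

For differentiable $F$ the field $p$ is unique. Its Sobolev regularity is known when $F\in C^{1,1}$ [7] and under uniform ellipticity [12, 20]. Its continuity is known for several degenerate problems [13, 22]. These hypotheses exclude a corner. For $f(t)=t+t^r/r$, $r>1$, Tsubouchi [25] proved that $u\in C^1$, which leaves the regularity of $p$ open.

For $f(t)=t$ the field $p$ is called a calibration. Its Lebesgue points are studied in [9]. Backus [2] proved that for $n\le7$ the level sets of a function of least gradient form a Lipschitz lamination. In the plane, with $\gamma=0$, a Lipschitz calibration amounts to a $C^{1,1}$ subsolution of the eikonal equation, of the kind constructed by Bernard [3]. The existence of a Lipschitz calibration is a hypothesis of the error estimates in [10].

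Our main tool is Lemma 3.1: if the normal to the level sets is nearly constant in the mean, then it is nearly constant pointwise. The lemma needs no lower bound on $|\nabla u|$ and no ellipticity in the direction of $\nabla u$. Its proof combines De Giorgi's iteration with the kinetic description of unit vector fields (compare [4]).

## 2. Regular selections

Throughout, $n\ge2$, $\Omega\subset\mathbb R^n$ is bounded and open, $f$ is convex on $[0,\infty)$, $f(0)=0$, and
$$m_0:=f'(0+)>0.$$
A *selection* for $u$ is a measurable field $p$ with $p\in\partial F(\nabla u)$ a.e. Two bounded fields $p,p_0$ are *equivalent* if
$$\int_\Omega(p-p_0)\cdot\nabla\varphi=0\quad\text{for all }\varphi\in W^{1,2}_{loc}(\Omega)\text{ with }\nabla\varphi\in L^2(\Omega).$$
Equivalent fields have the same divergence and, on a Lipschitz domain, the same normal trace.

**Assumption A.** $f\in C^1(0,\infty)$, and there is $a\in[0,\infty)$ such that $f$ is affine on $[0,a]$ and of class $C^2$, with $f''>0$, on $(a,\infty)$.

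**Assumption B.** $f$ is affine on $[0,a]$ for some $a>0$, and $f'$ is locally Lipschitz on $(0,\infty)$.

The integrands $t+t^r/r$, $r>1$, satisfy A. The example of [8] satisfies both A and B.

**THEOREM 2.1.** *Let $f$ satisfy Assumption A. Let $u$ be Lipschitz, and let $p_0$ be a selection for $u$ with $\operatorname{div}p_0\in L^\infty_{loc}(\Omega)$. Then $u$ has a selection $p$, equivalent to $p_0$, that is continuous outside a relatively closed set $\Sigma\subset\Omega$. The set $\Sigma$ is empty if $n\le7$, and has Hausdorff dimension at most $n-8$ otherwise.*

**THEOREM 2.2.** *Let $f$ satisfy Assumption B. Let $u$ be Lipschitz, and let $p_0$ be a selection for $u$ with $\operatorname{div}p_0$ locally Lipschitz. Then $u$ has a selection $p$, equivalent to $p_0$, that belongs to $W^{1,q}_{loc}(\Omega)$ for every $q<2$.*

**THEOREM 2.3.** *Let $|p_0|\le1$ in $\Omega$, with $\operatorname{div}p_0$ locally Lipschitz. Then there is a field $p$, equivalent to $p_0$, with $|p|\le1$ and $p\in W^{1,q}_{loc}(\Omega)$ for every $q<8$. If $n\le7$, $p$ is locally Lipschitz.*

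For a Lipschitz minimizer satisfying the hypotheses of [8], that paper supplies $p_0$. When $\Omega$ is Lipschitz and the divergence is bounded, Anzellotti's Green formula [1] shows that the field of Theorem 2.3 calibrates every $BV$ function that $p_0$ calibrates. Theorem 2.1 with $u=0$ gives a continuous calibration for $n\le7$ when the divergence is merely bounded.

Theorem 2.2 does not cover $a=0$. For $t+t^r/r$ we prove Theorem 2.1, but no Sobolev regularity.

## 3. The normal to the level sets

In this section $U$ is a smooth function on an open subset of $\mathbb R^N$, $N\ge3$, with $\nabla U\ne0$. Put
$$s=|\nabla U|,\qquad\nu=\nabla U/s,\qquad\Pi=I-\nu\otimes\nu,\qquad S=\Pi\,D^2U\,\Pi/s,$$
so that $S$ is the second fundamental form of the level sets. Let $m$ be smooth and nondecreasing, and let $P=m(s)\nu$. We assume
$$\operatorname{div}P=\gamma,\qquad 0<m_0\le m(s)\le m_1,\qquad|\gamma|\le\Gamma.\tag{3.1}$$
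Constants depend on $N,m_0,m_1,\Gamma$, but not otherwise on $m$. The rescaling $r^{-1}U(x_0+rx)$, $r\le1$, preserves (3.1) and multiplies $\gamma$ by $r$.

We have $DP=A\,D^2U$, where $A=m'\nu\otimes\nu+(m/s)\Pi$. For a $C^1$ field $Z$ and a test function $\zeta$, two integrations by parts give
$$\begin{aligned}\int\zeta\operatorname{tr}(DP\,DZ)&=-\int(DP\,Z)\cdot\nabla\zeta-\int\zeta\,Z\cdot\nabla\gamma\\&=\int(\gamma\zeta+P\cdot\nabla\zeta)\operatorname{div}Z+\int(\gamma\,Z\cdot\nabla\zeta+D^2\zeta\,P\cdot Z).\end{aligned}\tag{3.2}$$
Let $\phi$ be convex, positively one-homogeneous, and $C^2$ away from $0$. Set
$$Z=\nabla\phi(\nu),\qquad G=D^2\phi(\nu),\qquad Q=\operatorname{tr}(SGS).$$
Since $G\ge0$, $G\nu=0$ and $A\ge(m/s)\Pi$,
$$\operatorname{tr}(DP\,DZ)\ge m_0Q,\qquad|\operatorname{div}Z|=|\operatorname{tr}(GS)|\le(Q\operatorname{tr}G)^{1/2}.$$
Taking $\zeta=\eta^2$ in (3.2), we obtain
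$$\int\eta^2Q\le C\|\eta\|_{C^2}^2\int_{\operatorname{supp}\eta}(\operatorname{tr}G+|Z|).\tag{3.3}$$
The choice $\phi(\xi)=|\xi|$ gives $Q=|S|^2$. Hence $S$ is bounded in $L^2_{loc}$.

We have no such bound for $\partial_\nu\nu$. The following identity allows us to do without it. Let $\chi_\tau(t)=\min\{1,t_+/\tau\}$, and let $D\subset\mathbb R^N$ be a ball of vectors $e$. Since $e\cdot\partial_e\nu=Se\cdot e$ when $e\perp\nu$, Fubini's theorem gives
$$\lim_{\tau\to0}\int_D|\partial_e\chi_\tau(\nu\cdot e)|\,de=\int_{D\cap\nu^\perp}|Se\cdot e|\,d\mathcal H^{N-1}(e).\tag{3.4}$$
For fixed $U$ the convergence is locally bounded in $x$.

**LEMMA 3.1.** *For every $\theta\in(0,1)$ there is $\varepsilon>0$ with the following property. If (3.1) holds in $B_1$ and $\int_{B_1}|\nu-\bar e|\le\varepsilon$ for a unit vector $\bar e$, then $|\nu-\bar e|\le\theta$ in $B_{1/2}$.*

*Proof.* Suppose that $|\nu(x_0)-\bar e|>\theta$ for some $x_0\in B_{1/2}$. Let $e_0$ be the unit vector in the direction of $\nu(x_0)-\bar e$. Then $\nu(x_0)\cdot e_0>0$ and $\bar e\cdot e_0<-\theta/2$. Set
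$$d_j=2^{-j-2}\theta,\quad R_j=\tfrac12+2^{-j-1},\quad E_j=B_{R_j}\cap\{\nu\cdot e_0>-d_j\},\quad D_j=B_{d_j}(e_0).$$
On $E_0$ we have $|\nu-\bar e|>\theta/4$, so $|E_0|\le4\varepsilon/\theta$. In what follows $C$ may depend on $\theta$.

Let $0\le\eta\le1$ be supported in $B_{R_j}$, equal to $1$ on $B_{R_{j+1}}$, with $\|\eta\|_{C^2}\le C4^j$. Apply (3.3) to
$$\phi(\xi)=\frac1{|D_j|}\int_{D_j}(\xi\cdot e)_+\,de,\qquad G=\frac1{|D_j|}\int_{D_j\cap\nu^\perp}e\otimes e\,d\mathcal H^{N-1}(e).$$
Both $Z$ and $G$ vanish on $B_{R_j}\setminus E_j$, and $|Z|+\operatorname{tr}G\le C2^j$. Hence $\int\eta^2Q\le C^{j+1}|E_j|$.

For $D=D_j$, the right side of (3.4) is at most $|D_j|(Q\operatorname{tr}G)^{1/2}$. The functions $w_e=\eta\,\chi_\tau(\nu\cdot e)$, $e\in D_j$, vanish outside $E_j$. By the Cauchy–Schwarz inequality,
$$\limsup_{\tau\to0}\frac1{|D_j|}\int_{D_j}\|\partial_ew_e\|_{L^1}\,de\le C^{j+1}|E_j|.\tag{3.5}$$

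Gagliardo's inequality, in the oblique coordinates defined by vectors $e_1,\dots,e_N$, reads
$$|\det(e_1,\dots,e_N)|^{\frac1{N-1}}\int\prod_{i=1}^Nw_{e_i}^{\frac1{N-1}}\,dx\le\prod_{i=1}^N\|\partial_{e_i}w_{e_i}\|_{L^1}^{\frac1{N-1}}.$$
Average it over $(e_1,\dots,e_N)\in D_j^N$ and let $\tau\to0$. If $x\in E_{j+1}$, then $\nu(x)\cdot e>0$ for all $e$ in the ball of centre $e_0+\frac34d_j\nu(x)$ and radius $d_j/4$. This ball lies in $D_j$, and a fixed fraction of its $N$-tuples have $|\det|\ge c\,d_j^{N-1}$. Fatou's lemma on the left, and Jensen's inequality with (3.5) on the right, give
$$|E_{j+1}|\le C^{j+1}|E_j|^{N/(N-1)}.$$
If $\varepsilon$ is small, it follows that $|E_j|\to0$. But every $E_j$ contains the nonempty open set $B_{1/2}\cap\{\nu\cdot e_0>0\}$, a contradiction. □

**LEMMA 3.2.** *There are $\varepsilon_1,c>0$ such that, if (3.1) holds in $B_1$ and $\int_{B_1}|S|\le\varepsilon_1$, then $|\nu-\bar e|\le\frac12$ in $B_c$ for some unit vector $\bar e$.*

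*Proof.* Let $r\le1/8$ and $x\in B_r$. Call a unit vector $\omega$ *exceptional* at $x$ if $\nu(x)\cdot\omega>0$, while $\nu\cdot\omega\le0$ somewhere on the segment $\{x+t\omega:|t|\le\frac12\}$. Let $\beta(x)$ be the measure of the set of exceptional directions.

On an exceptional segment, $\chi_\tau(\nu\cdot\omega)$ has variation at least $1$ for small $\tau$. Each line meets $B_r$ in a set of length at most $2r$. Therefore (3.4), with $D$ the unit ball, gives
$$\int_{B_r}\beta\le Cr\int_{B_1}|S|.$$

If $\nu(x)\cdot\omega>0$ and $\omega$ is not exceptional, $U$ increases strictly along the segment. Thus $U(z)-U(x)$ has the sign of $\nu(x)\cdot(z-x)$ for all $z\in B_{1/4}$ outside a set of measure at most $C\beta(x)$.

Take $x,x'\in B_r$ with $U(x)\le U(x')$. No point $z$ satisfies both $U(z)<U(x)$ and $U(z)>U(x')$. So the wedge
$$\{z\in B_{1/4}:\ \nu(x)\cdot(z-x)<0<\nu(x')\cdot(z-x')\}$$
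has measure at most $C(\beta(x)+\beta(x'))$. Its measure is also at least $c|\nu(x)-\nu(x')|-Cr$. Consequently
$$\frac1{|B_r|^2}\int_{B_r}\int_{B_r}|\nu(x)-\nu(x')|\,dx\,dx'\le Cr+Cr^{1-N}\varepsilon_1.$$
Choose $r$ small, then $\varepsilon_1$ small, and apply Lemma 3.1 in $B_r$ with $\bar e=\nu(x')$ for a suitable $x'$. □

Call a sequence $U_j$ satisfying (3.1) *asymptotically minimal* if it is defined on balls that exhaust $\mathbb R^N$, and if $\operatorname{osc}m_j(s_j)\to0$ and $\sup|\gamma_j|\to0$.

For such a sequence, let $E$ be a superlevel set of $U_j$ and let $E\triangle E'\Subset B$. The divergence theorem applied to $P_j$ gives
$$\operatorname{Per}(E;B)\le(1+o(1))\operatorname{Per}(E';B)+o(1)|E\triangle E'|.$$
The usual compactness and density estimates then apply. Along a subsequence, superlevel sets converge in $L^1_{loc}$ to a perimeter minimizer in $\mathbb R^N$, and limits of their boundary points lie on its boundary.

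We use the following facts about perimeter minimizers in $\mathbb R^N$.

- **(M1)** A nontrivial minimizer that contains, or is contained in, a half-space is a half-space [19, Chapter 17].
- **(M2)** A minimizer bounded by an entire Lipschitz graph is a half-space [23].
- **(M3)** Two distinct nested minimizers have disjoint boundaries [5, 24].
- **(M4)** The singular points of a family of minimizers with pairwise disjoint boundaries form a set of Hausdorff dimension at most $N-8$, empty if $N\le7$ [11].

**LEMMA 3.3.** *Let $U_j$ be asymptotically minimal, and let $\{U_j>t_j\}$ converge to a half-space with inner normal $e$. Then $\nu_j\to e$ locally uniformly.*

*Proof.* Fix $c\in\mathbb R$. Every limit of the sets $\{U_j>U_j(ce)\}$ is nested with the given half-space and has $ce$ on its boundary. By (M1) it equals $\{x\cdot e>c\}$.

Along a subsequence, $m_j(s_j)$ tends uniformly to a constant $m_\infty$, and $P_j$ tends weakly$^*$ to a divergence-free field $P_\infty$. Let $\zeta\ge0$ be a test function. Apply the divergence theorem to $\zeta P_j$ on the superlevel sets above. By lower semicontinuity of the perimeter,
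$$-\int_{\{x\cdot e>c\}}P_\infty\cdot\nabla\zeta\ge m_\infty\int_{\{x\cdot e=c\}}\zeta\,d\mathcal H^{N-1}.$$
Integrating in $c$ and using $\operatorname{div}P_\infty=0$, we find $\int\zeta\,P_\infty\cdot e\ge m_\infty\int\zeta$. Hence $\nu_j\cdot e\to1$ in $L^1_{loc}$, and Lemma 3.1 concludes the proof. □

Define the *flatness radius* $\rho(x)$ as the largest $r$ such that $|\nu-e|\le\frac12$ in $B_r(x)$ for some unit vector $e$, subject to $r\le1$ and to $2r$ not exceeding the distance from $x$ to the boundary of the domain. The function $\rho$ is positive and $1$-Lipschitz.

**LEMMA 3.4.** *Let $\sigma>\max\{N-8,0\}$. Consider a family of functions that satisfy (3.1) in a neighbourhood of a compact set $K$, and for which the functions $m(s)$ are equicontinuous there. Then, uniformly in the family,*
$$|K\cap\{\rho<r\}|\le Cr^{N-\sigma}.$$

*Proof.* We first claim that there is $\varepsilon\in(0,\frac14)$ with the following property. If $\operatorname{osc}m(s)\le\varepsilon$ and $|\gamma|\le\varepsilon$ in $B_{1/\varepsilon}$, then $\overline B_1\cap\{\rho<\varepsilon\}$ is covered by finitely many balls, centred in $B_2$, with radii $r_i\in[\varepsilon,\frac14]$ and $\sum r_i^\sigma\le\frac12$.

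Otherwise there is an asymptotically minimal sequence $U_j$ violating the claim with $\varepsilon_j\to0$. We may assume that $\rho_j\to\rho_\infty$ locally uniformly. We may also assume that, for each $z$ in a countable dense set, $\{U_j>U_j(z)\}$ converges to a minimizer $E^z$. Let $\mathcal L$ be the family of the nontrivial $L^1_{loc}$ limits of the sets $E^z$. Its members are nested, and every point lies on the boundary of one of them.

Suppose that $x$ is a regular point of $\partial E$, with $E\in\mathcal L$. Blow-ups of $E$ at $x$ converge to a half-space. By a diagonal argument there are $\lambda_l\to0$ and $j_l\to\infty$ such that suitable superlevel sets of $U_{j_l}$, dilated about $x$ by $1/\lambda_l$, converge to that half-space. Here each $j_l$ can be taken arbitrarily large once $\lambda_l$ is chosen. If $\rho_\infty(x)=0$, we can therefore arrange $\rho_{j_l}(x)<\lambda_l/2$, which contradicts Lemma 3.3.

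Thus $\{\rho_\infty=0\}$ consists of singular points of members of $\mathcal L$. By (M3) and (M4), the compact set $\overline B_1\cap\{\rho_\infty=0\}$ is $\mathcal H^\sigma$-null. Cover it by finitely many open balls, centred in $B_2$, with radii at most $\frac14$ and $\sum r_i^\sigma\le\frac12$. For large $j$ these balls cover $\overline B_1\cap\{\rho_j<\varepsilon_j\}$ and have radii at least $\varepsilon_j$. This contradiction proves the claim.

By equicontinuity, the rescaled claim applies to all balls near $K$ of radius at most some $R_0$. Let $r<\varepsilon R_0$, and cover $K$ by finitely many balls of radius $R_0$. Replace each ball of radius $R>r/\varepsilon$ by the balls given by the claim, and repeat. The new balls still cover $K\cap\{\rho<r\}$, they stay within distance $4R_0$ of $K$, and $\sum R_i^\sigma$ does not increase. When the process stops, all radii lie in $[r,r/\varepsilon]$. There are then at most $Cr^{-\sigma}$ balls, and the estimate follows. □

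## 4. Proofs of the theorems

**The approximating problems.** Let $f$ satisfy Assumption A or B, and fix $L>\max\{a,\|\nabla u\|_\infty\}$. We may change $f$ on $(L,\infty)$, preserving the assumption, so that $f'(t)=c_0t$ for $t\ge L+1$.

Extend $f'$ by $m_0$ to $t\le0$. Let $m_k$ be its mollification by an even kernel at scale $1/k$, and put
$$f_k(t)=\int_0^tm_k,\qquad F_k(\xi)=f_k\big(\sqrt{k^{-2}+|\xi|^2}\big).$$
Each $F_k$ is smooth and uniformly convex, with $D^2F_k=c_0I$ for $|\xi|\ge L+2$. Moreover $F_k\to F$ uniformly, and hence so do the conjugates, $F_k^*\to F^*$.

Let $q_k$ be the mollifications of $p_0$, extended by zero, and set $\gamma_k=\operatorname{div}q_k$. On each compact subset of $\Omega$, and for large $k$, the $\gamma_k$ are uniformly bounded. They are uniformly Lipschitz there if $\operatorname{div}p_0$ is locally Lipschitz.

Let $u_k$ minimize $\int_\Omega[F_k(\nabla v)-q_k\cdot\nabla v]$ among the functions with $\nabla v\in L^2(\Omega)$, and set $p_k=\nabla F_k(\nabla u_k)$. Then $u_k$ is smooth, $\nabla u_k$ is bounded in $L^2$, and $p_k-q_k$ is orthogonal to all gradients in $L^2$. Therefore
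$$\int F_k^*(p_k)=\int[q_k\cdot\nabla u_k-F_k(\nabla u_k)]\le\int F_k^*(q_k).$$
Any weak $L^2$ limit $p$ of $p_k$ thus satisfies $\int F^*(p)\le\int F^*(p_0)$, and $p-p_0$ is orthogonal to all gradients. It follows that
$$\int[F(\nabla u)+F^*(p)-p\cdot\nabla u]\le\int[F(\nabla u)+F^*(p_0)-p_0\cdot\nabla u]=0.$$
So $p$ is a selection for $u$, equivalent to $p_0$. It remains to estimate $p_k$.

The functions $u_k$ are locally Lipschitz, uniformly in $k$. Indeed, for a unit vector $e$ and $l\ge L+2$, test the differentiated equation with $\eta^2(\partial_eu_k-l)_+$. On the support of this function $D^2F_k=c_0I$. We obtain the Caccioppoli inequality of the Laplacian with right side $\partial_e\gamma_k$, and De Giorgi's estimate bounds $\partial_eu_k$ from above.

Now add one variable, as in the elliptic regularization of [16]:
$$N=n+1,\qquad U_k(x,x_N)=u_k(x)+x_N/k.$$
Then $\nabla U_k\neq0$. The field $P_k=m_k(s_k)\nu_k$ does not depend on $x_N$, and its first $n$ components are $p_k$. Hence $U_k$ satisfies (3.1) on compact subsets of $\Omega\times\mathbb R$, with constants independent of $k$. The flatness radius $\rho_k$ does not depend on $x_N$ either.

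*Proof of Theorem 2.1.* We use a theorem of Colombo and Figalli [13, Theorem 1.1], in the following form. Let $\mathcal F\ge0$ be convex, and $C^2$ with positive definite Hessian on $\{|\xi|>b\}$. Let $V$ be a Lipschitz local minimizer of $\int[\mathcal F(\nabla V)+\gamma V]$, with $\gamma$ bounded. Then $(|\nabla V|-b)_+$ has an interior modulus of continuity. This modulus depends only on the dimension, on $b$, on the bounds for $\nabla V$ and $\gamma$, and on the ellipticity constants and modulus of continuity of $D^2\mathcal F$ on compact subsets of $\{|\xi|>b\}$.

Apply it to $U_k$ and $\mathcal F=f_k(|\cdot|)$, for any $b>a$ and large $k$. We have $m_k\to f'$ uniformly, and $f'(b)\to m_0$ as $b\downarrow a$. It follows that the functions $m_k(s_k)$ are locally equicontinuous.

By Lemma 3.4, for compact $K\subset\Omega$ and $\sigma>\max\{n-7,0\}$,
$$|K\cap\{\rho_k<r\}|\le Cr^{\,n+1-\sigma},\tag{4.1}$$
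where the measure is now $n$-dimensional. Along a subsequence, $\rho_k\to\rho$ locally uniformly, and $\rho$ also satisfies (4.1). Set $\Sigma=\{\rho=0\}$.

Since $\rho$ is $1$-Lipschitz, the $r$-neighbourhood of $\Sigma$ lies in $\{\rho<r\}$. For $n\ge8$ this gives $\dim\Sigma\le n-8$. For $n\le7$ we can take $\sigma<1$. Then, for small $r$, the set in (4.1) cannot contain a ball of radius $r/2$. So the $\rho_k$ are locally bounded away from zero, and $\Sigma=\emptyset$.

We claim that the $\nu_k$ are equicontinuous at each $x\notin\Sigma$. Otherwise, along a subsequence, there are $x_k,x_k'\to x$ with $|\nu_k(x_k)-\nu_k(x'_k)|\ge\theta>0$. Rescale about $x_k$ by the factor $|x_k-x_k'|$. The resulting sequence is asymptotically minimal. Since $\rho(x)>0$, its level sets through the origin are $1$-Lipschitz graphs over larger and larger balls. By (M2), a subsequence of the corresponding superlevel sets converges to a half-space. This contradicts Lemma 3.3.

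Thus $p_k$ is equicontinuous on $\Omega\setminus\Sigma$, and $p$ is continuous there. □

*Proof of Theorem 2.2.* Fix $q\in(1,2)$ and put $b=a/2$. For large $k$ we have $m_k=m_0$ on $[0,b]$, and $m_k'$ is bounded uniformly in $k$. We drop the index $k$. All estimates below are local and independent of $k$.

a) *The region $s\ge b/2$.* Use the first line of (3.2) with $Z=\nabla U$ and $\zeta=\eta^2$, and write $T=\operatorname{tr}(A\,D^2U\,D^2U)$. We have $|DP|^2\le|A|\,T$, and $s^2|A|\le s^2m'+sm$ is bounded. Hence $|DP\,Z|\le C\sqrt T$, and $\int\eta^2T\le C$. On $\{s\ge b/2\}$ the matrix $A$ is bounded, so $DP$ is bounded in $L^2_{loc}$ on this set.

b) *The region $s<b/2$, in one flat ball.* Here $DP=m_0D\nu$. Rescale the ball $B_{\rho(x)}(x)$ to $B_1$, and rotate so that $|\nu-e_N|\le\frac12$ in $B_1$. Write $B'_r$ for balls in $\mathbb R^{N-1}$.

Each level set $\{U=t\}$ that meets $B_{1/20}$ contains the graph of a function $X(t,\cdot)$ over $B'_{1/4}$. This graph lies in $B_1$, and $|\nabla_yX|\le1$. Put
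$$h=\partial_tX>0,\qquad W=\sqrt{1+|\nabla_yX|^2}\le2.$$
Then
$$s=W/h,\qquad dx=h\,dy\,dt,\qquad|\partial_N\nu|\le|\nabla_yh|/h,\qquad|D\nu|\le C(|S|+|\partial_N\nu|).\tag{4.2}$$

On the open set $\{s<b\}$ the equation reads $m_0\operatorname{div}_y(\nabla_yX/W)=-\gamma(y,X)$. Differentiating in $t$,
$$\operatorname{div}_y(\mathsf B\nabla_yh)=-m_0^{-1}(\partial_N\gamma)\,h,\qquad\mathsf B=\frac IW-\frac{\nabla_yX\otimes\nabla_yX}{W^3}.\tag{4.3}$$
The matrix $\mathsf B$ is uniformly elliptic, and $\{h>2/b\}\subset\{s<b\}$. So, for each $t$, the function $\tilde h=\max\{h,2/b\}$ satisfies $\operatorname{div}_y(\mathsf B\nabla_y\tilde h)\ge-C\tilde h$ weakly on all of $B'_{1/4}$.

Set $I(t)=\int_{B'_{1/4}}\tilde h\,dy$. The local maximum principle [17, Chapter 8] gives $\tilde h\le CI(t)$ on $B'_{1/8}$. Testing with $\eta^2\tilde h^\alpha$, where $\alpha=(2-q)/q>0$, we get
$$\int_{B'_{1/16}}\tilde h^{\alpha-1}|\nabla_y\tilde h|^2\,dy\le CI(t)^{1+\alpha}.$$
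Since $(\alpha-1)q/2=1-q$ and $(1+\alpha)q/2=1$, Hölder's inequality yields
$$\int_{B'_{1/16}}\tilde h^{1-q}|\nabla_y\tilde h|^q\,dy\le CI(t).$$

Because $s$ is bounded above, $\tilde h\le Ch$, and therefore $\int I(t)\,dt\le C|B_1|$. On $\{s<b/2\}$ we have $h>2/b$. Integrate in $t$, use (4.2), and scale back. With $B=B_{\rho(x)/20}(x)$, we obtain
$$\frac1{|B|}\int_{B\cap\{s<b/2\}}|D\nu|^q\le C\rho(x)^{-q}+\frac C{|B|}\int_B|S|^q.\tag{4.4}$$

c) *Summation.* Let $K'$ be a compact neighbourhood of a compact set $K$, and let $M$ be the Hardy–Littlewood maximal function of $|S|\mathbf 1_{K'}$. Apply Lemma 3.2 in the ball of centre $x\in K$ and radius $c'/(1+M(x))$, with $c'$ small. This gives $1/\rho\le C(1+M)$ on $K$. Since $S$ is bounded in $L^2_{loc}$, so is $1/\rho$.

Now integrate (4.4) with respect to $x$. As $\rho$ is $1$-Lipschitz, its values on $B$ are comparable to $\rho(x)$. Fubini's theorem then bounds $D\nu$ in $L^q_{loc}$ on $\{s<b/2\}$.

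Together with a), this bounds $p_k$ in $W^{1,q}_{loc}$. □

*Proof of Theorem 2.3.* Let $q_k$ be the mollification of $(1-1/k)p_0$, extended by zero, and set $\gamma_k=\operatorname{div}q_k$. Minimize
$$\int_\Omega\sqrt{1+|Dv|^2}-\int_\Omega q_k\cdot Dv$$
among the functions of finite total variation. The functional is lower semicontinuous and bounded below by $|Dv|(\Omega)/k$, so a minimizer $u_k$ exists.

Locally, $u_k$ minimizes the area plus $\int\gamma_kv$, with $\gamma_k$ smooth. It is therefore smooth, by the interior regularity of graphs of prescribed mean curvature [18]. Put $p_k=\nabla u_k/\sqrt{1+|\nabla u_k|^2}$. Then $p_k-q_k$ is orthogonal to all gradients in $L^2$. So any weak$^*$ limit $p$ is equivalent to $p_0$ and satisfies $|p|\le1$.

The function $U_k=u_k+x_N$ satisfies (3.1) with $m\equiv1$, so (4.1) holds. Rescale a ball $B_{\rho_k(x)}(x)$ as in step b) above. Each $X(t,\cdot)$ is now a Lipschitz graph with Lipschitz mean curvature on the whole disc. The De Giorgi–Nash and Schauder estimates bound $D_y^2X$ in the interior.

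Equation (4.3), with $m_0=1$, also holds on the whole disc, and its leading coefficients are Lipschitz. Since $h>0$, Harnack's inequality and the interior gradient estimate [17] give $|\nabla_yh|\le Ch$. By (4.2),
$$|Dp_k|\le|D\nu_k|\le C/\rho_k.$$
For $n\le7$ the right side is locally bounded, uniformly in $k$. For $n\ge8$, (4.1) bounds it in $L^q_{loc}$ for every $q<8$. □

## 5. Optimality

In each example $u$ satisfies (1.1). By convexity, it minimizes $\int[F(\nabla v)+\gamma v]$ among the functions with its boundary values. The examples extend to higher dimensions by adding variables on which $u$ does not depend.

**EXAMPLE 1.** *Let $f$ have a corner at $k>0$, with $0<f'(k-)<f'(k+)$. There is a $C^{1,1}$ solution in the plane, with $\gamma=0$, for which no divergence-free selection is continuous or $BV$ on any open set.*

Let $\kappa$ be the indicator function of a subset of $\mathbb R$ such that it and its complement meet every interval in positive measure. Let $c(\sigma)$ be a unit-speed curve with normal $\mathbf n$ satisfying $\mathbf n'=\kappa c'$. On a small square, the map $(\sigma,t)\mapsto c(\sigma)+t\mathbf n(\sigma)$ is bi-Lipschitz, with Jacobian $1+t\kappa(\sigma)$. On its image set $u=kt$, so that $\nabla u=k\mathbf n$.

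The selections are the fields $\mu\mathbf n$ with $f'(k-)\le\mu\le f'(k+)$. As for transport densities along rays [15], such a field is divergence-free exactly when
$$\mu(\sigma,t)=\frac{\mu_0(\sigma)}{1+t\kappa(\sigma)}.$$
Taking for $\mu_0$ the midpoint of $[f'(k-),f'(k+)]$ gives one, if the square is small.

Suppose that some such field were continuous, or $BV$, on an open set. Since $\mu\ge f'(k-)>0$, the same would hold on an interval for the ratio
$$\frac{\mu(\cdot,t_1)}{\mu(\cdot,t_2)}=\frac{1+t_2\kappa}{1+t_1\kappa}$$
for some $t_1\ne t_2$. This is impossible by the choice of $\kappa$.

**EXAMPLE 2.** *Let $n\ge8$, and let $f$ be any convex function with $f'(0+)>0$. There is a Lipschitz solution, with $\gamma=0$, such that every divergence-free selection is discontinuous at all points of a piece of an $(n-8)$-plane and fails to belong to $W^{1,8}_{loc}$.*

In $\mathbb R^4\times\mathbb R^4$ take $w=|x'|^4-|x''|^4$, the function used in [14] for the Simons cone. Write $\Delta_\infty w=D^2w\,\nabla w\cdot\nabla w$. Then
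$$\Delta_\infty w=192(|x'|^8-|x''|^8),\qquad|\nabla w|^2\Delta w-\Delta_\infty w=192(|x'|^2-|x''|^2)^3(|x'|^2+|x''|^2).$$
Both expressions are positive on $E=\{w>0\}$. So $w$ is a subsolution in $E$ for every smooth convex radial Lagrangian.

Let $F_k\to F$ be smooth, radial and uniformly convex. Let $u_k$ be the corresponding minimizers in $B_1$ with boundary value $w$. They are uniformly Lipschitz, by the bounded slope condition. By uniqueness they are invariant under $O(4)\times O(4)$ and odd under the exchange of $x'$ and $x''$. Hence $u_k=0$ on $\partial E$, and $u_k\ge w$ in $E\cap B_1$ by comparison. A limit $u$ therefore has the sign of $w$.

Put $p_k=\nabla F_k(\nabla u_k)$. Passing to the limit in
$$\int[F_k(\nabla u_k)+F_k^*(p_k)]=\int p_k\cdot\nabla w$$
shows that a weak$^*$ limit of $p_k$ is a divergence-free selection for $u$. Extend $u$ and $E$ trivially to $n$ variables.

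Let $p$ be any divergence-free selection, and let $\zeta\ge0$ be a test function. Test with $\zeta\min\{1,u_+/t\}$, use $p\cdot\nabla u\ge m_0|\nabla u|$, and let $t\downarrow0$:
$$-\int_Ep\cdot\nabla\zeta\ge m_0\int_{\partial E}\zeta\,d\mathcal H^{n-1}.$$
Take for $\zeta$ a radial bump of radius $r$, centred at a point $x_0\in\{0\}\times\mathbb R^{n-8}$. By symmetry, $\int_E\nabla\zeta=0$. Therefore
$$\int_{B_r(x_0)}|p-\xi|\ge c\,r^n\quad\text{for every constant vector }\xi\text{ and all small }r.$$
So $p$ is discontinuous at $x_0$.

If $p$ were in $W^{1,8}_{loc}$, Poincaré's inequality would give $\int_{B_r(x_0)}|Dp|^8\ge c\,r^{n-8}$. Summing over about $r^{8-n}$ disjoint balls would contradict the absolute continuity of the integral. Thus the bound on $\Sigma$ in Theorem 2.1 is optimal. Taking $f(t)=t$, so are the dimension and the exponent in Theorem 2.3.

**EXAMPLE 3.** *Let $f(t)=t$ for $t\le1$ and $f(t)=(1+t^2)/2$ for $t\ge1$; up to scaling, this is the integrand in the example of [8]. There is a Lipschitz solution in the plane, with $\gamma$ Lipschitz, whose only selection is not in $W^{1,2}_{loc}$.*

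Put $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp=e'$. Near $x_0=(1,0)$, describe the exterior of the unit disc by
$$x=e(\theta)+\ell e^\perp(\theta),\qquad\ell>0.$$
Then $\nabla\theta=-e/\ell$ and $dx=\ell\,d\theta\,d\ell$. Let $\lambda(\theta)=\exp(-1/\theta^2)$, with $\lambda(0)=0$, and let $\Lambda'=\lambda$. The smooth curve $\mathcal C=\{\ell=\lambda(\theta)\}$ divides a small disc $\Omega$ about $x_0$ into an outer part $\{\ell>\lambda(\theta)\}$ and an inner part.

In the outer part set $u=\Lambda(\theta)$. There $|\nabla u|=\lambda/\ell\in(0,1)$ a.e., so the selection must be $p=-e(\theta)$. This field is divergence-free.

In the inner part let $u$ be a smooth function such that
$$u=\Lambda(\theta),\qquad\nabla u=-e(\theta),\qquad\Delta u=0\qquad\text{on }\mathcal C.$$
These data are compatible, because $-e\cdot(e+\lambda e^\perp)'=\lambda$. At $x_0$ they force $\nabla u=(-1,0)$ and $D^2u=\operatorname{diag}(1,-1)$. Since $|\nabla u|=1$ on $\mathcal C$ and $\partial_1|\nabla u|(x_0)=-1$, we have $|\nabla u|>1$ in the inner part if $\Omega$ is small. So $p=\nabla u$ there.

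Both $u$ and $p$ are continuous across $\mathcal C$. The divergence of $p$ equals $\Delta u$ in the inner part and $0$ in the outer part, and is therefore Lipschitz. In the outer part $|Dp|=1/\ell$. Hence, for all small $\delta>0$,
$$\int_{B_{3\delta}(x_0)}|Dp|^2\ge\int_{-\delta}^{\delta}\int_{\lambda(\theta)}^{\delta}\frac{d\ell}{\ell}\,d\theta=\int_{-\delta}^{\delta}\big(\log\delta+\theta^{-2}\big)\,d\theta=\infty.$$
The exponent in Theorem 2.2 is thus optimal.
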